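\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\title{A Sharp Bernstein Inequality For Exponentially Growing Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an inequality of the Bernstein type for bounded, strongly mixing random fields on exponentially growing trees. It holds for every finite set of nodes, and its Gaussian term contains only the marginal variances. Its remainder is a constant multiple of the mixing rate at distance $k$ once the deviation exceeds what a single set of diameter less than $k$ can contribute. This threshold is asymptotically exact. As a consequence, we determine the worst-case large deviation probability of the sample mean up to a constant factor, for mixing rates which range from arbitrarily slow to super-exponential. We also characterize the rates which guarantee an exponential decay in the sample size.
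\end{abstract}

The inequalities of Bernstein and of \cite{hoeffding} control the tails of sums of bounded independent random variables. Counterparts for strongly mixing time series are given in \cite{mpr} and, with an additive remainder of the Fuk--Nagaev type, in \cite{rio}. Markov chains on binary trees are treated in \cite{bdg}. \cite{krebs} considers general strongly mixing fields on the tree $T$ in which every node has $A$ children. He proves a Bernstein inequality for strips of consecutive generations. For the set $V_L$ of the first $L$ generations he deduces that
\begin{align}\label{EqKrebs}
\p\Big(\Big|\sum_{v\in V_L}Z_v\Big|>\epsilon|V_L|\Big)\le c_1\exp\{-c_2\,\epsilon L/\log L\}
\end{align}
under a summability condition which holds if the mixing coefficients $\alpha_T$ decay super-exponentially. The right-hand side decreases more slowly than every negative power of the sample size.

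Later results for general graphs build on the coloring method of \cite{janson}. \cite{acn} assume almost sure bounds on conditional expectations. \cite{lrz} work with $\alpha$-mixing. For the mean of $n$ variables with values in $[0,1]$ on the tree, their inequality gives the one-sided bound $\exp\{-n\epsilon^2/(8\chi)\}+18\,n\,\alpha_T(k)\sqrt{2/\epsilon}$ with $\chi$ of order $A^{k/2}$. The factor $n$ can be avoided by applying the inequalities of \cite{rio} to one generation at a time. In both approaches, however, the coefficient $\alpha_T(k)$ can be used at the confidence level $1-e^{-t}$ only for deviations of the sum of order at least $tA^{k/2}$.

In this article we remove the factor $t$ and identify the exact threshold: it is given by the largest number of sampled nodes in a set of diameter less than $k$. The resulting inequality needs neither stationarity nor a summability condition. If $\alpha_T\le a$ for a regular rate $a$ (Definition~\ref{DefRate}), it replaces the right-hand side of \eqref{EqKrebs} by $K\,a(2L-2-j)$, where $j$ is an explicit integer which depends on $\epsilon$. Outside a discrete set of values of $\epsilon$, the same expression with $K=1$ is a lower bound for the worst case. For instance, if $a(k)=e^{-k^2}$, the worst-case probability is $\exp\{-(2L-2-j)^2+O(1)\}$, and the blocking bounds just described exceed it by a factor $\exp\{cL\log L\}$.

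Several ingredients of the proofs are borrowed. Splitting a mixing family by random signs goes back to \cite{bradley} and \cite{bs}, who use it for moment bounds. Splitting one large deviation into two is the idea of \cite{hj}. Our partition into bands is the usual one for the asymptotic dimension of a tree, compare \cite{bd}. The main new step is to confine a large deviation to small exceptional blocks, and then to separate two of these blocks by a random coloring with an almost minimal number of colors.

Section~\ref{Introduction} provides the definitions, the geometry of the tree and the lower bound. In Section~\ref{Bernstein} we prove the Bernstein inequality and the concentration inequalities. The classical inequalities which we use are stated in Appendix~\ref{Appendix}.

\section{Introduction}\label{Introduction}

Fix an integer $A\ge2$ and let $T$ be the rooted tree with node set $V$ in which every node has $A$ children. We write $d_T$ for the graph metric and $g(v)$ for the generation of $v$, i.e., its distance from the root. Thus $V_L=\{v:g(v)<L\}$. For two $\sigma$-algebras put
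\[
\alpha(\cG,\cH):=\sup\{|\p(F_1\cap F_2)-\p(F_1)\p(F_2)|:F_1\in\cG,\ F_2\in\cH\}.
\]
The mixing coefficients of a real-valued random field $Z=\{Z_v:v\in V\}$ are those of \cite{krebs},
\[
\alpha_T(k):=\sup\{\alpha(\cF(I),\cF(J)):I,J\subseteq V,\ d_T(I,J)\ge k\},\qquad \cF(I):=\sigma(Z_v:v\in I).
\]
They never exceed $1/4$. Note that the shape and the size of $I$ and $J$ are unrestricted.

\begin{definition}[Regular mixing rates]\label{DefRate}
A \emph{rate} is a nonincreasing sequence $a:\N\to(0,1/4]$ which tends to zero. It is \emph{regular} if there are $\theta\in(0,1)$ and $K_0\ge1$ such that
\begin{align}\label{EqRegular}
a(\lceil\theta k\rceil)^2\le K_0\,a(k)\quad\text{for all }k.
\end{align}
For $C>0$, the class $\cM(a,C)$ consists of all fields with $\E Z_v=0$ and $|Z_v|\le C$ for all $v$, and $\alpha_T\le a$.
\end{definition}

Put $\ell(k):=\log(1/a(k))$. A rate is regular whenever $\ell$ is regularly varying. This covers logarithmic, polynomial and exponential rates, as well as super-exponential rates such as $\exp(-k\log k)$ and $\exp(-k^\beta)$ with $\beta>1$. Moreover, every field with $\alpha_T(k)\to0$ admits a regular rate: take $a(0)=a(1)=1/4$ and $a(k)=\max\{\alpha_T(k),a(\lceil k/2\rceil)/2\}$ for $k\ge2$. Iterating $\ell(k)\le2\ell(\lceil\theta k\rceil)+\log K_0$ shows that
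\begin{align}\label{EqPoly}
\ell\text{ grows at most polynomially if $a$ is regular.}
\end{align}

For a finite set $W\subseteq V$ we write
\[
S_W:=\sum_{v\in W}Z_v,\qquad \sigma_W^2:=\sum_{v\in W}\operatorname{Var}(Z_v),\qquad X_W:=S_W-\mu_W,
\]
where $\mu_W$ is a median of $S_W$. We have $\mu_W^2\le2\E S_W^2$, and at most $(A+1)^j$ nodes are at distance less than $j$ from a given node. Hence Proposition~\ref{Covariance} gives for $Z\in\cM(a,C)$ and $W\ne\emptyset$
\begin{align}\label{EqMedian}
|\mu_W|\le C\rho(|W|)\,|W|,\quad\text{where }\rho(n):=\inf_{j\ge1}\big(2(A+1)^j/n+8a(j)\big)^{1/2}\downarrow0\text{ as }n\to\infty.
\end{align}

The geometric quantity which governs the deviations of a sum over a finite set $U$ is
\[
D_U(k):=\max\{|W|:W\subseteq U,\ d_T(v,w)<k\text{ for all }v,w\in W\},\quad k\ge1.
\]

\begin{definition}[Blocks, bands and cells]
A \emph{block of level} $h\ge0$ is a class of the equivalence relation ``$g(v)=g(w)$ and $d_T(v,w)\le2h$''. Given an integer $p\ge1$, the $i$-th \emph{band} consists of the generations $ip,\ldots,ip+p-1$. A \emph{cell of level} $h$ is a block of level $h$ in a generation $ip$, together with all its descendants in the $i$-th band.
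\end{definition}

A block of level $h$ in generation $g$ has $A^{\min(h,g)}$ nodes, and any two blocks are disjoint or nested. A cell of level $h$ in the $i$-th band meets generation $ip+j$ in a block of level $h+j$, for $0\le j<p$. It is therefore a union of at most $A^{h+p-h_0}$ blocks of level $h_0$, for each $h_0\le h$. Two different cells of level $h$ in the same band are at distance greater than $2h$.

\begin{lemma}\label{Geometry}
Let $U\subseteq V$ be finite and nonempty, let $k\ge1$ and put $N_k(v):=\{w\in V:g(w)\le g(v),\ d_T(v,w)<k\}$.
\begin{enumerate}
\item We have $D_U(k)=\max_{v\in U}|U\cap N_k(v)|$ and
\begin{align}\label{EqSize}
|N_k(v)|=\sum_{i=0}^{\min(k-1,\,g(v))}A^{\min(g(v)-i,\ \lfloor(k-1-i)/2\rfloor)}\le3A^{k/2}.
\end{align}
\item Let $2h<k$ and $v\in U$. There are at most $D_U(k)+kA^h$ nodes $w\in U$ with $g(w)\le g(v)$ such that the blocks of level $h$ which contain $v$ and $w$ are at distance less than $k$.
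\end{enumerate}
\end{lemma}
\begin{proof}
Let $v_i$ be the ancestor of $v$ in generation $g(v)-i$. A node $w$ of this generation satisfies $d_T(v,w)=i+d_T(v_i,w)$. So, for $i<k$, the set $N_k(v)$ meets this generation in a block of level $\lfloor(k-1-i)/2\rfloor$. This gives \eqref{EqSize}.

Let $w,w'\in N_k(v)$ and let $z,z'$ be their respective last common ancestors with $v$, say with $g(z)\le g(z')$. Then $z$ is an ancestor of $w'$, and
\[
d_T(w,w')\le d_T(w,z)+d_T(z,w')\le d_T(w,z)+d_T(z,v)=d_T(w,v)<k.
\]
Thus $N_k(v)$ has diameter less than $k$. Conversely, a finite set of diameter less than $k$ is contained in $N_k(v)$ for each of its nodes $v$ of maximal generation. This proves the first statement.

It also shows that $N_k(v')=N_k(v)$ for all $v'$ in the block of $v$. Hence the block of a node $w$ as in the second statement meets $N_k(v)$. In each of at most $k$ generations, $N_k(v)$ is either a union of blocks of level $h$ or contained in one such block. So at most $kA^h$ of these nodes $w$ lie outside $U\cap N_k(v)$.
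\end{proof}

A whole set of diameter $k$ can deviate at once with probability $a(k)$. This limits every possible inequality.

\begin{proposition}\label{Lower}
Let $a$ be any rate, let $U\subseteq V$ be finite and nonempty and let $k\ge1$. There is a field $Z\in\cM(a,C)$ with $\mu_U=0$ and
\[
\p\big(|S_U|\ge C\,D_U(k+1)\big)\ge a(k).
\]
\end{proposition}
\begin{proof}
Choose $W\subseteq U$ with diameter at most $k$ and $|W|=D_U(k+1)$. Regard the edges as unit intervals and let $o$ be the midpoint of a longest path with both ends in $W$. Since $T$ is a tree, $d_T(v,o)\le k/2$ for all $v\in W$. Let $\Theta$ be an $\N$-valued random variable with $\p(\Theta\ge j)=a(j)$ for $j\ge1$, let $\xi$ be an independent symmetric sign, and put
\[
Z_v:=C\,\xi\,\mathbf 1\{\Theta\ge\max(1,2d_T(v,o))\}.
\]
This field is centered, and it vanishes identically with probability at least $3/4$. On $\{\Theta\ge k\}$ we have $|S_U|\ge C|W|$.

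If $d_T(I,J)\ge j\ge1$, then one of the two sets, say $J$, is at distance at least $j/2$ from $o$. The field vanishes on $J$ unless $\Theta\ge j$. So every event in $\cF(J)$, or else its complement, is contained in $\{\Theta\ge j\}$. Consequently $\alpha_T(j)\le a(j)$.
\end{proof}

\section{A sharp Bernstein inequality for exponentially growing graphs}\label{Bernstein}

We begin with three lemmas. Throughout, \emph{random signs} are independent, uniformly distributed on $\{-1,1\}$ and independent of all other variables. The first lemma says that a random variable is concentrated if it is close to two almost independent ones.

\begin{lemma}\label{TwoCopies}
Let $X,X^+,X^-$ be real random variables with $\alpha(\sigma(X^+),\sigma(X^-))\le\alpha$. Let $s\ge0$ and $r:=\p(\max_\pm|X^\pm-X|>s)$. If $\p(X\le z)\ge1/2$, then
\[
\p(X>z+4s)\le2\alpha+4r.
\]
In particular, $\p(|X-\mu|>4s)\le4\alpha+8r$ for every median $\mu$ of $X$.
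\end{lemma}
\begin{proof}
Put $\pi:=\p(X>z+4s)\le1/2$. We may assume that $r\le\pi$. The events $F_1=\{X^+>z+3s\}$ and $F_2=\{X^-\le z+s\}$ satisfy $\p(F_1)\ge\pi-r$, $\p(F_2)\ge1/2-r$ and $\p(F_1\cap F_2)\le r$. Hence $\pi/2-r\le(\pi-r)(1/2-r)\le\alpha+r$. For the last claim, apply this to $X$ and to $-X$.
\end{proof}

\begin{lemma}\label{Separated}
Let $Y_1,\ldots,Y_n$ be bounded in absolute value by $b>0$, and let $\alpha(\sigma(Y_i:i\in I),\sigma(Y_i:i\notin I))\le\alpha$ for all $I\subseteq\{1,\ldots,n\}$. Assume that $\p(\sum_i(Y_i-c_i)^2\le w)\ge1/2$ for certain constants $c_i$ and $w$. Then, for every median $\mu$ of $\sum_iY_i$ and all $t>0$,
\[
\p\Big(\Big|\sum_iY_i-\mu\Big|>16\sqrt{wt}+32bt\Big)\le48(\alpha+e^{-t}).
\]
\end{lemma}
\begin{proof}
Projecting $c_i$ onto $[-b,b]$, we may assume that $\Phi_i:=(Y_i-c_i)^2\le\beta:=4b^2$. Let $\xi_i$ be random signs and put
\[
\Phi:=\sum_i\Phi_i,\qquad\Phi^\pm:=\sum_{i:\,\xi_i=\pm1}\Phi_i,\qquad z:=4(w+\beta t).
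\]
For fixed signs we have $\p(\Phi^-\le w)\ge1/2$. Applying the mixing assumption and then averaging over the signs, we get
\[
\tfrac12\p(\Phi^+>z)\le\alpha+\p(\Phi>z,\ \Phi^-\le w).
\]
By symmetry, the left-hand side is at least $\p(\Phi>2z)/4$. Since $(1+e^{-y})/2\le e^{-y/4}$ on $[0,1]$, we have $\E[e^{-\Phi^-/\beta}\mid Y]\le e^{-\Phi/(4\beta)}$. So the last probability is at most $e^{(w-z/4)/\beta}=e^{-t}$, and
\[
\p(\Phi>2z)\le4\alpha+4e^{-t}.
\]
Put $R:=\sum_i\xi_i(Y_i-c_i)$ and $s:=2\sqrt{zt}\le4\sqrt{wt}+8bt$. Proposition~\ref{Signs} yields $\p(|R|>s)\le4\alpha+6e^{-t}$. For fixed signs, Lemma~\ref{TwoCopies} applies to $X=\sum_i(Y_i-c_i)$ and $X^\pm=X\pm R$, because $X^\pm$ depends only on the $Y_i$ with $\xi_i=\pm1$. Averaging over the signs gives the bound $36\alpha+48e^{-t}$.
\end{proof}

The next lemma replaces the summation of covariances, which diverges on a tree unless the mixing is fast.

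\begin{lemma}\label{Squares}
Let $Z\in\cM(a,C)$ and let $m\ge1$ satisfy $a(m)\le2^{-9}$. Let $W$ be a finite set of nodes whose generations are congruent modulo $m$, partitioned into sets $W_1,\ldots,W_n$ with mutual distances at least $m$. Then
\[
\p\Big(\sum_iX_{W_i}^2\le2^{21}A^m\sigma_W^2\Big)\ge3/4.
\]
\end{lemma}
\begin{proof}
We may assume that $s^2:=2^9A^m\sigma_W^2>0$. Two nodes of $W$ at distance less than $m$ lie in the same generation, so ``$d_T(v,w)<m$'' is an equivalence relation on $W$. Each of its classes $B$ has at most $A^m$ nodes and lies in a single part $W_{i(B)}$. By the Cauchy--Schwarz inequality, $\sum_B\E S_B^2\le A^m\sigma_W^2$.

Put $Y:=(S_{W_1},\ldots,S_{W_n})$ and fix $\xi\in\{-1,1\}^n$. With random signs $\zeta_B$, let $R:=\sum_B\zeta_B\xi_{i(B)}S_B$. Chebyshev's inequality gives $\p(|R|>s)\le2^{-9}$. Apply Lemma~\ref{TwoCopies} to $X=\langle\xi,Y\rangle$ and $X^\pm=X\pm R$, and average over the $\zeta_B$. It follows that $X$ is more than $4s$ away from its median with probability at most $12\cdot2^{-9}$. For an independent copy $Y'$ of $Y$ we obtain
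\[
\p(|\langle\xi,Y-Y'\rangle|>8s)\le24\cdot2^{-9}.
\]
We average this over $\xi$ and use the lower bound of Proposition~\ref{Signs}. This gives $\p(\|Y-Y'\|_2>16s)\le\frac{16}3\cdot24\cdot2^{-9}=1/4$. By Fubini's theorem, there is a $c\in\R^n$ such that the event $F:=\{\|Y-c\|_2\le16s\}$ has probability at least $3/4$.

Let $\mu:=(\mu_{W_1},\ldots,\mu_{W_n})$. As $\p(|Y_i-c_i|\ge|\mu_i-c_i|)\ge1/2$, we have $(\mu_i-c_i)^2\le4\E[(Y_i-c_i)^2\mathbf 1_F]$. Summing over $i$ gives $\|\mu-c\|_2\le32s$. Hence $\|Y-\mu\|_2^2\le(48s)^2\le2^{21}A^m\sigma_W^2$ on $F$.
\end{proof}

We come to the main result. The set $U$ may in particular be a strip as in Theorem~2.2 of \cite{krebs}.

\begin{theorem}[Bernstein inequality]\label{Main}
Let $a$ be a regular rate and let $\delta>0$. There is a constant $K$, which depends only on $A$, $a$ and $\delta$, with the following property. For all $Z\in\cM(a,C)$, all finite $U\subseteq V$ with $\sigma_U>0$, all $k\ge1$ and all $x>0$,
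\begin{align}\label{EqMain}
\p\Big(|S_U-\mu_U|>x+C\,D_U(k)+\delta\,CA^{k/2}\Big)\le K\exp\Big\{-\frac{x^2}{K\sigma_U^2}\Big\}+K\,a(k).
\end{align}
If $\sum_kA^{k/2}a(k)<\infty$, the same holds with $0$ in place of $\mu_U$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{Main}]
We may assume that $C=1$. The constants $K$, which may change from line to line, the $o$-terms and the meaning of ``large $k$'' depend only on $A$, $a$ and $\delta$. It suffices to treat large $k$, since otherwise $Ka(k)\ge1$ for a suitable $K$.

Fix $m\ge1$ with $a(m)\le2^{-9}$. With $\theta$ from \eqref{EqRegular}, put $\eta:=(1-\theta)/20$ and $q:=1+\lceil1/\eta\rceil$. Define
\begin{gather*}
p:=\lceil\eta k\rceil,\qquad H:=\lceil k/2\rceil,\qquad h:=H-p,\qquad k':=\lceil\theta k\rceil,\\
\tau:=A^{h-2p},\qquad s:=A^{h-3p},\qquad\Delta:=\lfloor\delta A^{k/2}/6\rfloor.
\end{gather*}
By the choice of $\eta$ and by \eqref{EqPoly}, we have for large $k$
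\begin{align}\label{EqParameters}
m\le2h<k,\qquad2(h-8p)\ge k',\qquad A^{h/2}=o(s),\qquad(k+\ell(k))A^h=o(\Delta).
\end{align}

We use bands of $p$ generations. We partition $U$ into at most $qm$ \emph{classes} according to the number of the band modulo $q$ and the generation modulo $m$. Two nodes of the same class in different bands are at distance greater than $(q-1)p\ge k$. In this proof, ``block'' means the nonempty intersection of $U$ with a block of level $h$. Each block lies in one class, and different blocks of a class are at distance at least $m$. The cells of a class are its nonempty intersections with the cells of $T$.

If $\sigma_U^2\le A^{2k}$, we call a block $B$ \emph{exceptional} when $|X_B|>\tau$. If $\sigma_U^2>A^{2k}$, no block is called exceptional. Put $S^*:=\sum_{B\text{ exceptional}}X_B$.

\medskip\noindent
\emph{Step 1: exceptional blocks are rare.} We show that
\begin{align}\label{EqRare}
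\p(\text{there is an exceptional block})\le6qm\,a(k').
\end{align}
We may assume that $\sigma_U^2\le A^{2k}$. Fix a class and attach random signs $\xi_Q$ to its cells $Q$ of level $h-8p$. These cells have at most $A^{h-7p}$ nodes and mutual distances at least $k'$. For a block $B$ of the class put
\[
R_B:=\sum_Q\xi_QS_{B\cap Q},\qquad \Psi_B:=\sum_{v\in B}Z_v^2\le A^h.
\]
Then $\sum_QS_{B\cap Q}^2\le A^{h-7p}\Psi_B$. If $\Psi_B=0$, then $R_B=0$. Otherwise, Proposition~\ref{Signs} and the inequality $e^{-uy}\le e^{-u}/y$ for $u,y\ge1$ give
\[
\p(|R_B|>s\mid Z)\le2\exp\Big\{-\frac{A^p}2\cdot\frac{A^h}{\Psi_B}\Big\}\le2\Psi_B\exp\{-A^p/2\}.
\]
We take expectations and sum over $B$. By \eqref{EqPoly}, for large $k$,
\[
\p\big(\max_B|R_B|>s\big)\le2A^{2k}\exp\{-A^p/2\}\le a(k').
\]
For a nonempty family $\cB$ of blocks of the class, let $M_\cB:=\max_{B\in\cB}|X_B|$. For fixed signs, the variable $\max_{B\in\cB}|X_B\pm R_B|$ depends only on the cells with $\xi_Q=\pm1$, and it differs from $M_\cB$ by at most $\max_B|R_B|$. So Lemma~\ref{TwoCopies}, averaged over the signs, shows that for large $k$ and all $z$
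\begin{align}\label{EqBoost}
\p(M_\cB\le z)\ge1/2\quad\Longrightarrow\quad\p(M_\cB>z+4s)\le6a(k')\le1/4.
\end{align}

Each block has $\sigma_B^2\le A^h$. We collect the blocks of the class into groups, closing a group as soon as its sum of the $\sigma_B^2$ reaches $A^h$. This gives at most $A^{2k}+1$ groups, each with a sum of at most $2A^h$. By Lemma~\ref{Squares} and \eqref{EqParameters}, every group $\cB$ satisfies $\p(M_\cB>s)\le1/4$.

It follows by induction that $\p(M_\cB>(1+4i)s)\le1/4$ whenever $\cB$ is a union of at most $2^i$ groups. Indeed, the union of two such families satisfies the premise of \eqref{EqBoost} with $z=(1+4i)s$. After at most $Kk$ steps we reach the family of all blocks of the class. For this family, one more application of \eqref{EqBoost} gives $\p(M_\cB>Kks)\le6a(k')$. Since $Kks\le A^ps=\tau$ for large $k$, summing over the classes proves \eqref{EqRare}. From now on, $k$ is so large that the right-hand side of \eqref{EqRare} is at most $1/4$.

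\medskip\noindent
\emph{Step 2: the contribution of the exceptional blocks.} Put $D:=D_U(k)$. We show that
\begin{align}\label{EqExceptional}
\p(|S^*|>D+4\Delta)\le Ka(k).
\end{align}
Say that two different nodes of $U$ are in conflict if their blocks are at distance less than $k$. This includes the case that the blocks coincide. List the nodes of $U$ in order of nondecreasing generation. By Lemma~\ref{Geometry} and \eqref{EqParameters}, each node is in conflict with at most $D+\Delta$ earlier nodes.

Independently of $Z$, we color the nodes in this order with $\chi:=D+2\Delta$ colors. Each node receives a color which is uniformly distributed among those not used by an earlier node in conflict with it. At least $\Delta$ colors are available at each step. The law of the coloring is invariant under permutations of the colors, so a given node has color $1$ with probability $1/\chi$. Conditioning on all earlier colors shows that two given nodes both have color $1$ with probability at most $1/(\chi\Delta)$.

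Let $W\subseteq U$ be a fixed set of $n_0:=D+3\Delta$ nodes, and let $\nu$ be the number of its nodes of color $1$. Then
\[
\E(\nu-1)_+\ge\frac{n_0}\chi-1=\frac\Delta\chi,\qquad\E(\nu-1)_+^2\le\E\,\nu(\nu-1)\le\frac{n_0^2}{\chi\Delta}.
\]
The Cauchy--Schwarz inequality and the bound $D\le3A^{k/2}$ yield
\begin{align}\label{EqColor}
\p(\nu\ge2)\ge\frac{\Delta^3}{\chi n_0^2}\ge\Big(\frac\Delta{n_0}\Big)^3\ge c_0
\end{align}
for a constant $c_0>0$ which depends only on $\delta$.

For each node of color $1$, toss an independent fair coin to assign its block to one of two sets $I$ and $J$. Nodes of the same color are not in conflict, so $d_T(I,J)\ge k$. Let $F$ be the event that both $I$ and $J$ contain an exceptional block. Whether $B$ is exceptional is an event in $\cF(B)$. Conditioning on $(I,J)$, we therefore obtain from \eqref{EqRare} and \eqref{EqRegular}
\[
\p(F)\le a(k)+\big(6qm\,a(k')\big)^2\le Ka(k).
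\]
On the other hand, let $n^*$ be the total number of nodes in exceptional blocks. On $\{n^*\ge n_0\}$, we condition on $Z$ and apply \eqref{EqColor} to $n_0$ of these nodes. This gives $\p(F\mid Z)\ge c_0/2$ on that event. Consequently, $\p(n^*\ge n_0)\le Ka(k)$.

An exceptional block has more than $\tau/2$ nodes, because $|X_B|\le2|B|$. By \eqref{EqMedian}, it satisfies $|X_B|\le(1+\rho(\tau/2))|B|$. Thus on $\{n^*<n_0\}$ we have $|S^*|\le(1+o(1))n_0\le D+4\Delta$, which proves \eqref{EqExceptional}.

\medskip\noindent
\emph{Step 3: the contribution of the other blocks.} Let $0<t\le\ell(k)$. Fix a class and consider now its cells $Q$ of level $H$. They are unions of at most $A^{2p}$ blocks, and their mutual distances are at least $k$. Define the $\cF(Q)$-measurable variables
\[
Y_Q:=\sum_{B\subseteq Q}X_B\,\mathbf 1\{B\text{ is not exceptional}\}.
\]
If $\sigma_U^2\le A^{2k}$, they are bounded by $b:=A^{2p}\tau=A^h$, and $bt=o(\Delta)$ by \eqref{EqParameters}. If $\sigma_U^2>A^{2k}$, they are bounded by $b:=2A^{H+p}$. In this case $b^2\ell(k)\le A^{2k}$ for large $k$, so $bt\le\sigma_U\sqrt t$.

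Put $c_Q:=\mu_Q-\sum_{B\subseteq Q}\mu_B$. If there is no exceptional block, then $Y_Q-c_Q=X_Q$ for all $Q$. By Step~1 and Lemma~\ref{Squares},
\[
\p\Big(\sum_Q(Y_Q-c_Q)^2\le2^{21}A^m\sigma_U^2\Big)\ge1/2.
\]
So Lemma~\ref{Separated} applies with $\alpha=a(k)\le e^{-t}$. Up to an additive constant, $S_U-S^*$ is the sum of the $Y_Q$ over all classes. As there are at most $qm$ classes, there are $c\in\R$ and a constant $K_1=K_1(A,a)$ such that
\begin{align}\label{EqOrdinary}
\p\big(|S_U-S^*-c|>K_1\sigma_U\sqrt t+\Delta\big)\le K_1e^{-t}.
\end{align}

\medskip\noindent
\emph{Step 4: conclusion.} Suppose that $K_1e^{-t}<1/4$. Since $\p(S^*=0)\ge3/4$, inequality \eqref{EqOrdinary} shows that $|S_U-c|\le K_1\sigma_U\sqrt t+\Delta$ with probability greater than $1/2$. So the same bound holds for $|\mu_U-c|$. Together with \eqref{EqExceptional} and \eqref{EqOrdinary}, this gives
\[
\p\big(|S_U-\mu_U|>2K_1\sigma_U\sqrt t+D+6\Delta\big)\le Ke^{-t}.
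\]
If $K\ge4K_1$, this is also true for the remaining $t\in(0,\ell(k)]$. The choice $t=\min\{x^2/(2K_1\sigma_U)^2,\ell(k)\}$ proves \eqref{EqMain}.

Finally, assume that $\sum_kA^{k/2}a(k)<\infty$. For $8A^{k/2}\le y<8A^{(k+1)/2}$, inequality \eqref{EqMain} with $\delta=1$ and $x=y/2$ gives $\p(|X_U|>y)\le K\exp\{-y^2/(K\sigma_U^2)\}+Ka(k)$. Integrating over $y$, we find $|\mu_U|\le\E|X_U|\le K_2(\sigma_U+1)$ with $K_2=K_2(A,a)$. If $x\ge2K_2\sigma_U$ and $\delta A^{k/2}\ge2K_2$, the last claim follows from \eqref{EqMain} with $x/2$ and $\delta/2$. In all other cases, the right-hand side of \eqref{EqMain} is at least $1$ for a suitable $K$.
\end{proof}

The coefficient of $D_U(k)$ in \eqref{EqMain} cannot be lowered. To see this, take $U=V_L$ and $k=2L-1$, so that $D_U(k)=|U|$, and let $x$ be a small fixed multiple of $C|U|$. The right-hand side of \eqref{EqMain} is then $O(a(k))$. By Proposition~\ref{Lower}, a deviation of $CD_U(k)$ can have probability at least $a(k-1)$, which is of larger order for rates such as $\exp(-k\log k)$. A Gaussian term is necessary because of the central limit theorem for independent variables. We have not optimized the constant in its exponent.

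We turn to the worst-case large deviation probability
\[
\Pi_L(\epsilon):=\sup_{Z\in\cM(a,C)}\p\Big(\frac1{|V_L|}\Big|\sum_{v\in V_L}Z_v\Big|>\epsilon\Big).
\]
Its order is determined by the numbers
\[
\gamma_j:=\frac{A-1}A\sum_{i=0}^\infty A^{-\max(i,\ \lceil(i+j)/2\rceil)},\quad j\ge0,
\]
which decrease strictly from $\gamma_0=1$ to zero.

\begin{theorem}[Concentration inequality for exponentially growing trees]\label{Concentration}
Let $a$ be a regular rate and let $\gamma_{j+1}<\epsilon/C<\gamma_j$. There is a constant $K=K(A,a,\epsilon/C)$ such that, for all sufficiently large $L$,
\[
a(2L-2-j)\le\Pi_L(\epsilon)\le K\,a(2L-2-j).
\]
The upper bound also holds for $\epsilon/C=\gamma_j$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{Concentration}]
Put $n:=|V_L|=(A^L-1)/(A-1)$ and $k:=2L-2-j$. The sum in \eqref{EqSize} is nondecreasing in $g(v)$. Hence, for $L>j$,
\[
D_{V_L}(2L-1-j)=A^{L-1}\sum_{i=0}^{L-1}A^{-\max(i,\ \lceil(i+j)/2\rceil)}.
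\]
Applying this to $j$ and to $j+1$, we get $D_{V_L}(k+1)/n\to\gamma_j$ and $D_{V_L}(k)/n\to\gamma_{j+1}$. The first limit and Proposition~\ref{Lower} give the lower bound.

For the upper bound, put $\delta:=(\epsilon/C-\gamma_{j+1})/4$. We have $A^{k/2}\le n$ and $\sigma_{V_L}^2\le C^2n$. For large $L$, we also have $D_{V_L}(k)\le(\gamma_{j+1}+\delta)n$ and, by \eqref{EqMedian}, $|\mu_{V_L}|\le\delta Cn$ uniformly in $Z$. Theorem~\ref{Main} with $x=\delta Cn$ now gives
\[
\Pi_L(\epsilon)\le K\exp\{-\delta^2n/K\}+Ka(k).
\]
The first term is $o(a(k))$ by \eqref{EqPoly}.
\end{proof}

On the binary tree, for example, the first values of $\gamma_j$ are $1$, $3/4$, $5/8$ and $7/16$, so $\Pi_L(C/2)$ has the exact order $a(2L-4)$. If a field is super-exponentially mixing in the sense of \cite{krebs}, then it admits the regular rate $\min\{1/4,c_re^{-rk}\}$ for every $r>0$, with a suitable $c_r$. The probability in \eqref{EqKrebs} then decreases faster than every negative power of $|V_L|$.

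By \eqref{EqPoly}, extremely fast rates are not regular. The following complement holds for all rates. It loses a constant factor in the exponent. Its proof uses a recursive decoupling of the Laplace transform in the spirit of \cite{mpr}, for which no gaps are needed within one generation.

\begin{theorem}[Concentration for arbitrary rates]\label{Fast}
Let $a$ be any rate and let $0<\epsilon<C$. For $L\ge2$, put $M_L:=\max\{1,\max_{1\le h<L}A^h/\ell(2h)\}$. Then
\[
a(2L-2)\le\Pi_L(\epsilon)\le2\exp\Big\{-\frac{\epsilon^2|V_L|}{800\,C^2M_L}\Big\}.
\]
In particular, $\Pi_L(\epsilon)$ decays exponentially in $|V_L|$ if and only if $\liminf_kA^{-k/2}\ell(k)>0$. If $A^h/\ell(2h)$ is nondecreasing, then $-\log\Pi_L(\epsilon)$ has the exact order $\ell(2L-2)$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{Fast}]
The lower bound is Proposition~\ref{Lower}, because $V_L$ has diameter $2L-2$. For the upper bound, let $C=1$ and $M=M_L$, and let $S_g$ be the sum over generation $g<L$. We claim that
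\begin{align}\label{EqLaplace}
\log\E e^{\lambda S_g}\le17M\lambda^2A^g\quad\text{for all }\lambda\in\R.
\end{align}
For $|\lambda|>1/(2M)$ this follows from $|S_g|\le A^g$. Let $|\lambda|\le1/(2M)$ and $1\le h\le g$. A block of level $h$ in generation $g$ consists of $A$ blocks of level $h-1$ at mutual distance $2h$. We join them one at a time. If $Y$ is the sum over those already joined and $Y'$ is the sum over the next one, Proposition~\ref{Covariance} gives
\[
|\operatorname{Cov}(e^{\lambda Y},e^{\lambda Y'})|\le4\lambda^2A^{2h-1}e^{|\lambda|A^h}a(2h)\le4\lambda^2A^{2h-1}e^{-A^h/(2M)}.
\]
Both $\E e^{\lambda Y}$ and $\E e^{\lambda Y'}$ are at least $1$. So the right-hand side also bounds $\log\E e^{\lambda(Y+Y')}-\log\E e^{\lambda Y}-\log\E e^{\lambda Y'}$ from above. There are at most $A^{g-h+1}$ such steps at level $h$, and $\E e^{\lambda Z_v}\le\cosh\lambda\le e^{\lambda^2/2}$. Therefore
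\[
\log\E e^{\lambda S_g}\le\lambda^2A^g\Big(\frac12+4\sum_{h\ge1}A^he^{-A^h/(2M)}\Big).
\]
Since $A^h\le2(A^h-A^{h-1})$, the series is at most $2\int_0^\infty e^{-y/(2M)}\,dy=4M$. This proves \eqref{EqLaplace}.

Put $u:=\sum_{g<L}A^{g/2}$, so that $u^2\le(1-2^{-1/2})^{-2}|V_L|$. H\"older's inequality with the exponents $uA^{-g/2}$ gives
\[
\log\E e^{\lambda S_{V_L}}\le17M\lambda^2u^2\le200M\lambda^2|V_L|.
\]
Markov's inequality with $\lambda=\pm\epsilon/(400M)$ yields the upper bound. The last two assertions follow by comparing the two bounds, since $a$ is monotone and $A^{L-1}\le|V_L|\le2A^{L-1}$.
\end{proof}

Following \cite{krebs}, a graph $G$ grows at the exponential rate $A$ if it arises from $T$ by adding edges $(v,w)$ with $d_T(v,w)\le\Lambda$, for some integer $\Lambda\ge1$. The coefficients $\alpha_G$ are defined like $\alpha_T$, with the graph metric $d_G$ in place of $d_T$.

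\begin{corollary}[Exponentially growing graphs]\label{Graphs}
Let $G$ be such a graph and let $a$ be a regular rate. For centered fields with $|Z_v|\le C$ and $\alpha_G\le a$, Theorem~\ref{Main} holds with the rate $a_\Lambda(k):=a(\lceil k/\Lambda\rceil)$. If $\gamma_{j+1}<\epsilon/C<\gamma_j$, then for all sufficiently large $L$
\[
\p\Big(\frac1{|V_L|}\Big|\sum_{v\in V_L}Z_v\Big|>\epsilon\Big)\le K\,a\Big(\Big\lceil\frac{2L-2-j}\Lambda\Big\rceil\Big).
\]
If $G$ joins all pairs of nodes with $d_T(v,w)\le\Lambda$, this bound is attained up to the factor $K$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{Graphs}]
From $d_T\le\Lambda d_G$ we get $\alpha_T\le a_\Lambda$. Let $\theta'\in(\theta,1)$. For large $k$ we have $\lceil\lceil\theta'k\rceil/\Lambda\rceil\ge\lceil\theta\lceil k/\Lambda\rceil\rceil$, so $a_\Lambda$ is regular. Hence Theorems~\ref{Main} and~\ref{Concentration} apply. If $G$ joins all admissible pairs, then $d_G=\lceil d_T/\Lambda\rceil$. Every field in $\cM(a_\Lambda,C)$ then satisfies $\alpha_G(i)=\alpha_T((i-1)\Lambda+1)\le a(i)$ for $i\ge1$, so the lower bound of Theorem~\ref{Concentration} carries over as well.
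\end{proof}

\appendix
\section{Appendix}\label{Appendix}

\begin{proposition}[\cite{ibragimov}]\label{Covariance}
Let $X$ and $Y$ be random variables with values in intervals of lengths $l_1$ and $l_2$. Then $|\operatorname{Cov}(X,Y)|\le l_1l_2\,\alpha(\sigma(X),\sigma(Y))$.
\end{proposition}

\begin{proposition}\label{Signs}
Let $y\in\R^n\setminus\{0\}$ and $R:=\sum_i\xi_iy_i$ with random signs $\xi_i$. Then, for all $s>0$,
\[
\p(|R|>s)\le2\exp\{-s^2/(2\|y\|_2^2)\}\qquad\text{and}\qquad\p(|R|\ge\|y\|_2/2)\ge3/16.
\]
\end{proposition}

The first bound is due to \cite{hoeffding}. The second is the Paley--Zygmund inequality for $R^2$, combined with $\E R^4\le3\|y\|_2^4$.

\end{document}
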